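\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{maintheo}{{\sc Theorem}}
\newtheorem{mainprop}{{\sc Proposition}}
\newtheorem{lem}{{\sc Lemma}}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\mcal}{\mathcal{M}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SO}{\operatorname{SO}}

\title[Quantum ergodicity of Wigner induced spherical harmonics]
{An elementary proof of quantum ergodicity for Wigner induced random spherical harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of Chang's theorem that the random basis of spherical harmonics on $S^2$ induced by generalized Wigner matrices is almost surely quantum ergodic. The original proof rests on the asymptotic normality of Wigner eigenvectors. Ours uses no result from random matrix theory. Adapting an argument of Anantharaman for regular graphs, we show by a second moment computation that a deterministic traceless matrix is close to a commutator with the Wigner matrix. The entries need only be independent and centered, with comparable variances summing to one along each row, and with bounded fourth moments after rescaling. No eigenvectors are discarded, and the expected quantum variance in degree $N$ is $O(N^{-1/4})$.
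\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

On a compact Riemannian manifold $\mcal$, write $\Psi^0(\mcal)$ for the classical pseudo-differential operators of order zero. For $A \in \Psi^0(\mcal)$, let
\[
\omega(A) := \int_{S^*\mcal} \sigma_A \, d\mu_L
\]
be the mean of the principal symbol against the Liouville probability measure. An orthonormal basis $\{\varphi_k\}$ of eigenfunctions of $-\Delta$, with eigenvalues $\lambda_k$, is called quantum ergodic when
\begin{equation}\label{eqn:qe}
\lim_{\lambda \to \infty} \frac{1}{\#\{k : \lambda_k \le \lambda\}} \sum_{\lambda_k \le \lambda} \lvert \langle A\varphi_k, \varphi_k \rangle - \omega(A) \rvert^2 = 0
\end{equation}
for all such $A$. By the work of Shnirelman \cite{S}, Zelditch \cite{Z87} and Colin de Verdi\`ere \cite{CdV}, every eigenbasis has this property if the geodesic flow is ergodic. On the round sphere the answer depends on the basis. The standard spherical harmonics fail \eqref{eqn:qe}, but Zelditch \cite{Z92} showed that a Haar distributed basis satisfies it almost surely; see \cite{BuL, M} for extensions. Chang \cite{C} replaced Haar measure by the law of the eigenvectors of a generalized Wigner matrix. Our aim is to prove Chang's result by elementary means.

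Let $\hcal_N \subset L^2(S^2)$ be the space of spherical harmonics of degree $N$. It has dimension $d_N = 2N+1$ and a standard orthonormal basis $\{Y_N^\alpha\}_{\alpha=-N}^N$. For each $N$, let $H_N = (h_{xy})$ be a random Hermitian matrix of size $d = d_N$. We assume that, for some $\kappa \ge 1$ independent of $N$:
\begin{itemize}
\item[(W1)] the entries $h_{xy}$, $x \le y$, are independent and have mean zero;
\item[(W2)] the variances $s_{xy} := \E\lvert h_{xy}\rvert^2$ satisfy $\sum_y s_{xy} = 1$ and $s_{xy} \ge (\kappa d)^{-1}$;
\item[(W3)] $\E \lvert h_{xy} \rvert^4 \le \kappa d^{-1} s_{xy}$.
\end{itemize}
Given (W2), and up to the value of $\kappa$, condition (W3) says that the variables $\sqrt{d}\,h_{xy}$ have bounded fourth moments. The generalized Wigner matrices of \cite{C} therefore satisfy all three conditions.

Choose, in any measurable way, an orthonormal eigenbasis $\{u_{N,k}\}_{k=-N}^N$ of $H_N$. The functions
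\[
\psi_{N,k} := \sum_{\alpha=-N}^N u_{N,k}(\alpha) Y_N^\alpha, \qquad N \ge 0, \quad -N \le k \le N,
\]
form the Wigner induced random basis of $L^2(S^2)$. Its quantum variance in degree $N$ is
\begin{equation}\label{eqn:rv}
X_N = X_N^A := \frac{1}{d_N} \sum_{k=-N}^N \lvert \langle A \psi_{N,k}, \psi_{N,k} \rangle - \omega(A) \rvert^2.
\end{equation}

\begin{maintheo}\label{theo:main}
Assume \textup{(W1)--(W3)}. Then, with probability one,
\[
\lim_{M \to \infty} \frac{1}{M} \sum_{N=0}^M X_N^A = 0 \quad \text{simultaneously for all $A \in \Psi^0(S^2)$.}
\]
\end{maintheo}

This implies \eqref{eqn:qe}, since there are $(M+1)^2$ basis elements of degree at most $M$ and $d_N \le 2(M+1)$ for $N \le M$. The theorem will be deduced from the following moment bounds.

\begin{maintheo}\label{theo:moments}
Assume \textup{(W1)--(W3)}. For each $A \in \Psi^0(S^2)$, both $\E X_N$ and $\E X_N^2$ are $O(d_N^{-1/4})$, with constants depending only on $A$ and $\kappa$.
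\end{maintheo}

We make three remarks. First, these statements contain Theorems~1 and~2 of \cite{C}. There the sum \eqref{eqn:rv} is restricted to a density one set of indices $k$, and the exponents are unspecified positive numbers. That paper also assumes bounded moments of every order, a nondegenerate covariance for the real and imaginary parts of the entries, and independence of the matrices $H_N$ for different $N$. None of these assumptions is needed here.

Second, our method controls only the average over $k$, and it does not reach the rate $\E X_N = O(d_N^{-1})$ that holds for Haar measure.

Finally, the proofs apply without change on $S^p$, $p \ge 2$, starting from any fixed orthonormal bases of the eigenspaces. The bound in Theorem~\ref{theo:moments} then reads $O(N^{-(p-1)/4} + N^{-2})$.

Section~\ref{sec:background} reviews earlier approaches and the sources of our method. Section~\ref{sec:matrix} proves Proposition~\ref{prop:matrix}, an estimate for a single random matrix, and contains all the work. Section~\ref{sec:main} transfers that estimate to the sphere.

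\subsection{Wigner eigenvectors and the commutator method}\label{sec:background}

The proof in \cite{C} computes moments of eigenvector entries up to order eight. It treats operators invariant under rotation about an axis first, and general operators by a Fourier expansion. Its input is the asymptotic normality theorem of Bourgade and Yau \cite{BY}, which depends on local semicircle laws and on Dyson Brownian motion. Benigni and Lopatto \cite{BeL} have recently given a new proof of asymptotic normality, valid for all indices and based on the same two tools.

Another approach is through eigenstate thermalization, which bounds each matrix element at an essentially optimal rate. Using local laws for products of resolvents, it was proved for Wigner matrices in \cite{CES}, for a class of generalized Wigner matrices in \cite{ADXY}, and for Wigner-type matrices in the bulk in \cite{ER}. Henheik and Knowles \cite{HK} derive it more directly from isotropic delocalization when the law of the matrix is invariant under permutations of the coordinates. Generalized Wigner matrices need not have this invariance. All of these results say much more about individual eigenvectors than we do, but quantum ergodicity does not require such information.

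The closest earlier argument is the shortest of Anantharaman's proofs \cite{A} of quantum ergodicity on large regular graphs; see also Brooks, Le Masson and Lindenstrauss \cite{BLL}. We take our strategy from \cite{A}. The quantum variance vanishes on commutators and is bounded by the Hilbert--Schmidt norm. One uses a spectral gap and commutators to replace an observable by observables carried by longer and longer paths. These are orthogonal, so their average is small.

To do this for a Wigner matrix we need a three-term recurrence for sums over paths. For non-backtracking paths this is the Chebyshev recurrence used in \cite{So, FS, EK}. What we add is Lemma~\ref{lem:recurrence}, a version for self-avoiding paths with an arbitrary matrix inserted along the path. Self-avoidance reduces its error estimate to the orthogonality of products of independent centered variables, familiar from the Hoeffding decomposition. In particular, we need no information about the eigenvalues.

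\section{Traceless matrix case}\label{sec:matrix}

In this section $H$ is a single $d \times d$ random Hermitian matrix satisfying (W1)--(W3), and $\{u_k\}$ is a measurable orthonormal eigenbasis of $H$. Since $s_{xy}^2 \le \E\lvert h_{xy}\rvert^4$, condition (W3) gives
\begin{equation}\label{eqn:upper}
s_{xy} \le \kappa/d.
\end{equation}
For a random matrix $T$ with square integrable entries, which may depend on $H$, put
\[
\|T\|_2^2 := \frac{1}{d}\, \E \sum_{x,y} \lvert T_{xy} \rvert^2, \qquad V(T)^2 := \frac{1}{d}\, \E \sum_k \lvert \langle T u_k, u_k \rangle \rvert^2.
\]
Then $\|\cdot\|_2$ is a Hilbert space norm, $V$ is a seminorm, and
\begin{equation}\label{eqn:V}
V(T) \le \|T\|_2, \qquad V(HT - TH) = 0.
\end{equation}
Indeed, $\sum_k \lvert\langle Tu_k,u_k\rangle\rvert^2 \le \sum_k \|Tu_k\|^2 = \sum_{x,y}\lvert T_{xy}\rvert^2$, and $\langle (HT-TH)u_k,u_k\rangle = 0$ because $u_k$ is an eigenvector of the Hermitian matrix $H$.

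\begin{mainprop}\label{prop:matrix}
Under \textup{(W1)--(W3)}, every deterministic matrix $B$ with $\tr B = 0$ satisfies
\[
V(B)^2 \le 200\, \kappa^3 d^{-1/4} \|B\|_2^2.
\]
\end{mainprop}

We begin by constructing the matrices to be commuted with $H$. Fix a deterministic matrix $F$. For $a, b \ge 0$, a \emph{path of type $(a,b)$} is a sequence of indices
\[
\gamma = (x_a, \dotsc, x_0 \,;\, y_0, \dotsc, y_b)
\]
that are all distinct, except that $x_0 = y_0$ is allowed. Its edge set $\ecal(\gamma)$ consists of the $a+b$ distinct unordered pairs $\{x_r, x_{r-1}\}$, $1 \le r \le a$, and $\{y_{r-1}, y_r\}$, $1 \le r \le b$. The pair $\{x_0,y_0\}$ is not an edge. A path of given type is determined by its ends $x_a, y_b$ and its edge set. To recover it, follow the edges for $a$ steps from $x_a$ and for $b$ steps from $y_b$ without turning back; there is never a choice.

Write $\e_{xy}$ for the matrix units, and define
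\begin{align*}
w(\gamma) &:= h_{x_a x_{a-1}} \dotsm h_{x_1 x_0} \, F_{x_0 y_0} \, h_{y_0 y_1} \dotsm h_{y_{b-1} y_b},\\
K_{a,b} &:= \sum_{\gamma \text{ of type } (a,b)} w(\gamma)\, \e_{x_a y_b}.
\end{align*}
Thus $K_{a,b}$ is $H^a F H^b$ with the self-intersecting terms removed, and $K_{0,0} = F$. It is convenient to set $K_{-1,1} := \scal F$, where $\scal F$ is the diagonal matrix with entries
\[
(\scal F)_{xx} := \sum_y s_{xy} F_{yy}.
\]

Let $\ecal$ be a set of unordered pairs of indices, with loops $\{x,x\}$ allowed. A \emph{centered product with support $\ecal$} is a constant times a product over $\{x,y\} \in \ecal$, in which the factor for $\{x,y\}$ is a square integrable function of $h_{xy}$ with mean zero. For example, $w(\gamma)$ is a centered product with support $\ecal(\gamma)$. \emph{Centered products with different supports are orthogonal}: by (W1), a pair lying in only one of the supports contributes an independent factor of mean zero.

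\begin{lem}\label{lem:norm}
Let $a,b \ge 0$, and let $\gamma$ run over the paths of type $(a,b)$. For deterministic coefficients with $\lvert c_\gamma \rvert \le c$,
\begin{equation}\label{eqn:mass}
\frac{1}{d}\sum_\gamma \E \lvert w(\gamma) \rvert^2 \le \|F\|_2^2, \qquad \Big\| \sum_\gamma c_\gamma w(\gamma)\, \e_{x_a y_b} \Big\|_2 \le c\, \|F\|_2.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
By independence,
\[
\E\lvert w(\gamma)\rvert^2 = s_{x_a x_{a-1}} \dotsm s_{x_1x_0} \lvert F_{x_0y_0}\rvert^2 s_{y_0y_1} \dotsm s_{y_{b-1}y_b}.
\]
Drop the requirement that the indices be distinct, and sum over $x_a, \dotsc, x_1$ and $y_b, \dotsc, y_1$ in that order. Each sum equals one by (W2), which gives the first bound. Distinct paths contributing to the same matrix entry have distinct edge sets, so their weights are orthogonal. The second bound therefore follows from the first.
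\end{proof}

Multiplication by $H$ either extends a path or retraces its outermost edge, up to a small error.

\begin{lem}\label{lem:recurrence}
Let $a,b \ge 0$ and $\delta := \sqrt{\kappa(a+b+2)/d}$. If $a \ge 1$ or $(a,b) = (0,1)$, then
\begin{equation}\label{eqn:left}
\| H K_{a,b} - K_{a+1,b} - K_{a-1,b} \|_2 \le 3\delta \|F\|_2.
\end{equation}
If $b \ge 1$, then
\begin{equation}\label{eqn:right}
\| K_{a,b} H - K_{a,b+1} - K_{a,b-1} \|_2 \le 3\delta \|F\|_2.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
The adjoint of $K_{a,b}$ is the matrix $K_{b,a}$ built from $F^*$, so it suffices to prove \eqref{eqn:left}. In the expansion
\[
HK_{a,b} = \sum_{\gamma \text{ of type } (a,b)} \ \sum_i h_{i x_a} w(\gamma)\, \e_{i y_b},
\]
the terms in which $i$ does not occur in $\gamma$ add up to $K_{a+1,b}$. Call one of the remaining terms \emph{backtracking} if $\{i,x_a\} \in \ecal(\gamma)$. Such a term contains the factor $h_{ix_a}h_{x_ai} = \lvert h_{ix_a}\rvert^2$, which we split into $s_{ix_a}$ and $\lvert h_{ix_a}\rvert^2 - s_{ix_a}$. This gives
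\[
HK_{a,b} = K_{a+1,b} + D + R, \qquad R = \sum_\gamma \sum_{i \in \gamma} r(i,\gamma)\, \e_{iy_b}.
\]
Here $D$ is the sum of the backtracking terms with $\lvert h_{ix_a}\rvert^2$ replaced by $s_{ix_a}$. The coefficient $r(i,\gamma)$ is $h_{ix_a}w(\gamma)$, with $\lvert h_{ix_a}\rvert^2$ replaced by $\lvert h_{ix_a}\rvert^2 - s_{ix_a}$ if the term is backtracking. We show that $\|K_{a-1,b} - D\|_2 \le \delta\|F\|_2$ and $\|R\|_2 \le \sqrt{3}\,\delta\|F\|_2$.

\smallskip
\emph{The term $D$.} If $a \ge 1$, backtracking means that $i = x_{a-1}$. Deleting $x_a$ leaves a path $\gamma'$ of type $(a-1,b)$, and $x_a$ can be any index outside $\gamma'$. By (W2),
\[
K_{a-1,b} - D = \sum_{\gamma' \text{ of type } (a-1,b)} \Big( \sum_{x \in \gamma'} s_{x_{a-1}x} \Big) w(\gamma')\, \e_{x_{a-1}y_b}.
\]
The sum in parentheses is at most $\min(1,\delta^2) \le \delta$ by (W2) and \eqref{eqn:upper}, and Lemma~\ref{lem:norm} gives the claimed bound. If $(a,b) = (0,1)$, backtracking means that $x_0 = y_0$ and $i = y_1$. Then $D$ is diagonal, with $D_{ii} = \sum_{x \ne i} s_{ix}F_{xx}$. So $K_{-1,1} - D$ is diagonal with entries $s_{ii}F_{ii}$, and again $s_{ii} \le \min(1,\delta^2) \le \delta$.

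\smallskip
\emph{The term $R$.} Each $r(i,\gamma)$ is a centered product with support $\ecal(\gamma) \cup \{\{i,x_a\}\}$. Moreover,
\[
\E \lvert r(i,\gamma) \rvert^2 \le \frac{\kappa}{d}\, \E\lvert w(\gamma)\rvert^2,
\]
by (W3) for backtracking terms and by \eqref{eqn:upper} for the others.

In a given entry $(i,y_b)$ of $R$, at most three terms share the same support. Indeed, the size of the support, $a+b$ or $a+b+1$, tells us whether the term is backtracking. At most three pairs in the support contain $i$. Once we know which of them is $\{i,x_a\}$, we know $x_a$ and $\ecal(\gamma)$, and hence $\gamma$.

Group the terms of each entry by support. Different groups are orthogonal, and we apply Cauchy--Schwarz within each group. Since a path contains at most $a+b+2$ indices, \eqref{eqn:mass} yields
\[
\|R\|_2^2 \le \frac{3}{d} \sum_\gamma \sum_{i \in \gamma} \E\lvert r(i,\gamma)\rvert^2 \le \frac{3\delta^2}{d} \sum_\gamma \E\lvert w(\gamma)\rvert^2 \le 3\delta^2\|F\|_2^2. \qedhere
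\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
We first choose $F$. The map $\scal$ preserves the trace. On traceless matrices it is unchanged if $s_{xy}$ is replaced by $s_{xy} - (\kappa d)^{-1}$. These numbers form a symmetric matrix with nonnegative entries and row sums $1 - \kappa^{-1}$, whose operator norm is therefore $1-\kappa^{-1}$. Hence $\|\scal^n B\|_2 \le (1-\kappa^{-1})^n\|B\|_2$ for $n \ge 1$, and $F := \sum_{n \ge 0} \scal^n B$ satisfies
\begin{equation}\label{eqn:poisson}
F - \scal F = B, \qquad \|F\|_2 \le \kappa \|B\|_2.
\end{equation}

With this $F$, define
\[
Z_a := K_{a,a} - K_{a-1,a+1}, \qquad a \ge 0,
\]
so that $Z_0 = B$. By Lemma~\ref{lem:recurrence}, the commutator $HK_{a,a+1} - K_{a,a+1}H$ equals
\[
(K_{a+1,a+1} + K_{a-1,a+1}) - (K_{a,a+2} + K_{a,a}) = Z_{a+1} - Z_a
\]
up to an error of norm at most $6\sqrt{\kappa(2a+3)/d}\,\|F\|_2$. By \eqref{eqn:V}, this number also bounds $V(Z_{a+1} - Z_a)$. Telescoping, we get for any integer $L \ge 1$
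\begin{equation}\label{eqn:invariance}
V(Z_a - B) \le 6L\sqrt{3\kappa L/d}\;\|F\|_2, \qquad 1 \le a \le L.
\end{equation}

For $a \ge 1$, the entries of $Z_a$ are sums of centered products with supports of size $2a$. So $Z_1, \dotsc, Z_L$ are mutually orthogonal, and $\|Z_a\|_2 \le 2\|F\|_2$ by Lemma~\ref{lem:norm}. Together with \eqref{eqn:V}, \eqref{eqn:poisson} and \eqref{eqn:invariance}, this gives
\begin{align*}
V(B) &\le \Big\| \frac{1}{L}\sum_{a=1}^L Z_a \Big\|_2 + \frac{1}{L}\sum_{a=1}^L V(Z_a - B)\\
&\le \Big( \frac{2}{\sqrt{L}} + \frac{6\sqrt{3\kappa}\,L^{3/2}}{\sqrt{d}} \Big)\, \kappa \|B\|_2.
\end{align*}
Taking $L = \lfloor d^{1/4} \rfloor \ge d^{1/4}/2$, we obtain $V(B) \le 14\,\kappa^{3/2} d^{-1/8}\|B\|_2$.
\end{proof}

\section{Proof of main theorems}\label{sec:main}

Proposition~\ref{prop:matrix} applies to every traceless matrix. All that we need to know about $A \in \Psi^0(S^2)$ is thus its boundedness on $L^2$ and its trace on each $\hcal_N$.

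\subsection{Reduction to traceless matrices}

Let $A_N$ be the matrix with entries $(A_N)_{\beta\alpha} = \langle AY_N^\alpha, Y_N^\beta\rangle$, and put $\tau_N(A) := d_N^{-1}\tr A_N$. The following form of the local Weyl law is classical; we recall the standard proof.

\begin{lem}\label{lem:weyl}
For $A \in \Psi^0(S^2)$, we have $\tau_N(A) = \omega(A) + O(N^{-1})$ as $N \to \infty$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:weyl}]
Let $\bar{A} \in \Psi^0(S^2)$ be the average of the conjugates of $A$ by all rotations in $\SO(3)$. Rotations act unitarily on $\hcal_N$, so $\tau_N(\bar A) = \tau_N(A)$. They also act transitively on $S^*S^2$ and preserve $\mu_L$, so the principal symbol of $\bar A$ is the constant $\omega(A)$. Thus $\bar A - \omega(A)$ has order $-1$, and $(\bar A - \omega(A))(1-\Delta)^{1/2}$ is bounded on $L^2$. Since $-\Delta = N(N+1)$ on $\hcal_N$, the restriction of $\bar A - \omega(A)$ to $\hcal_N$ has norm $O(N^{-1})$.
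\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:moments}]
The matrix $B_N := A_N - \tau_N(A)I$ is deterministic and traceless, and
\begin{equation}\label{eqn:HS}
\|B_N\|_2^2 \le \|A_N\|_2^2 \le \tau_N(A^*A) \le \|A\|^2.
\end{equation}
We have $\langle A\psi_{N,k},\psi_{N,k}\rangle = \langle B_Nu_{N,k},u_{N,k}\rangle + \tau_N(A)$, and the first term on the right sums to zero over $k$. Therefore
\begin{equation}\label{eqn:split}
X_N = \frac{1}{d_N}\sum_k \lvert\langle B_Nu_{N,k},u_{N,k}\rangle\rvert^2 + \lvert\tau_N(A) - \omega(A)\rvert^2.
\end{equation}
Proposition~\ref{prop:matrix} and Lemma~\ref{lem:weyl} now give
\[
\E X_N \le 200\,\kappa^3\|A\|^2 d_N^{-1/4} + O(N^{-2}).
\]
Since $0 \le X_N \le (\|A\| + \lvert\omega(A)\rvert)^2$, the bound on $\E X_N^2$ follows.
\end{proof}

\subsection{Approximation argument}

It remains to pass to almost sure convergence, with one null set serving for all operators.

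\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix $A$. By Theorem~\ref{theo:moments}, the nonnegative series $\sum_{N \ge 1} X_N^A/N$ has finite expectation, so it converges almost surely. By Kronecker's lemma,
\[
q(A) := \limsup_{M \to \infty} \Big( \frac{1}{M}\sum_{N=0}^M X_N^A \Big)^{1/2}
\]
is almost surely zero.

For every realization of the basis, \eqref{eqn:HS} and \eqref{eqn:split} give
\[
X_N^A \le \tau_N(A^*A) + \lvert\tau_N(A)-\omega(A)\rvert^2,
\]
and the right side tends to $\omega(A^*A) = \|\sigma_A\|_{L^2(\mu_L)}^2$ by Lemma~\ref{lem:weyl}. Hence $q$ is a seminorm on $\Psi^0(S^2)$ with $q(A) \le \|\sigma_A\|_{L^2(\mu_L)}$. Since $L^2(\mu_L)$ is separable, there are operators $A^{(1)}, A^{(2)}, \dotsc$ whose principal symbols are dense, in this norm, among all principal symbols. Almost surely $q(A^{(j)}) = 0$ for all $j$. On this event, every $A \in \Psi^0(S^2)$ satisfies
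\[
q(A) \le \inf_j q(A - A^{(j)}) \le \inf_j \|\sigma_A - \sigma_{A^{(j)}}\|_{L^2(\mu_L)} = 0. \qedhere
\]
\end{proof}

\begin{thebibliography}{ADXY}

\bibitem[ADXY]{ADXY} A. Adhikari, S. Dubova, C. Xu and J. Yin, \emph{Eigenstate thermalization hypothesis for generalized Wigner matrices}, arXiv:2302.00157.

\bibitem[A]{A} N. Anantharaman, \emph{Quantum ergodicity on regular graphs}, Comm. Math. Phys. \textbf{353} (2017), 633--690; arXiv:1512.06624.

\bibitem[BeL]{BeL} L. Benigni and P. Lopatto, \emph{Quantitative eigenvector universality for generalized Wigner matrices}, arXiv:2606.06419.

\bibitem[BY]{BY} P. Bourgade and H.-T. Yau, \emph{The eigenvector moment flow and local quantum unique ergodicity}, Comm. Math. Phys. \textbf{350} (2017), 231--278.

\bibitem[BLL]{BLL} S. Brooks, E. Le Masson and E. Lindenstrauss, \emph{Quantum ergodicity and averaging operators on the sphere}, Int. Math. Res. Not. (2016), no.~19, 6034--6064.

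\bibitem[BuL]{BuL} N. Burq and G. Lebeau, \emph{Injections de Sobolev probabilistes et applications}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{46} (2013), 917--962.

\bibitem[C]{C} R. Chang, \emph{Quantum ergodicity of Wigner induced random spherical harmonics}, J. Spectr. Theory \textbf{8} (2018), 523--540; arXiv:1512.03138.

\bibitem[CES]{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, \emph{Eigenstate thermalization hypothesis for Wigner matrices}, Comm. Math. Phys. \textbf{388} (2021), 1005--1048.

\bibitem[CdV]{CdV} Y. Colin de Verdi\`ere, \emph{Ergodicit\'e et fonctions propres du laplacien}, Comm. Math. Phys. \textbf{102} (1985), 497--502.

\bibitem[EK]{EK} L. Erd\H{o}s and A. Knowles, \emph{Quantum diffusion and eigenfunction delocalization in a random band matrix model}, Comm. Math. Phys. \textbf{303} (2011), 509--554.

\bibitem[ER]{ER} L. Erd\H{o}s and V. Riabov, \emph{Eigenstate thermalization hypothesis for Wigner-type matrices}, Comm. Math. Phys. \textbf{405} (2024), Paper No.~282.

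\bibitem[FS]{FS} O. Feldheim and S. Sodin, \emph{A universality result for the smallest eigenvalues of certain sample covariance matrices}, Geom. Funct. Anal. \textbf{20} (2010), 88--123.

\bibitem[HK]{HK} J. Henheik and A. Knowles, \emph{Optimal eigenstate thermalization by relabelling}, arXiv:2612.50453.

\bibitem[M]{M} K. Maples, \emph{Quantum unique ergodicity for random bases of spectral projections}, arXiv:1306.3329.

\bibitem[S]{S} A. I. Shnirelman, \emph{Ergodic properties of eigenfunctions}, Uspekhi Mat. Nauk \textbf{29} (1974), no.~6, 181--182.

\bibitem[So]{So} S. Sodin, \emph{Random matrices, nonbacktracking walks, and orthogonal polynomials}, J. Math. Phys. \textbf{48} (2007), 123503.

\bibitem[Z87]{Z87} S. Zelditch, \emph{Uniform distribution of eigenfunctions on compact hyperbolic surfaces}, Duke Math. J. \textbf{55} (1987), 919--941.

\bibitem[Z92]{Z92} S. Zelditch, \emph{Quantum ergodicity on the sphere}, Comm. Math. Phys. \textbf{146} (1992), 61--71.

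\end{thebibliography}

\end{document}
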